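# The (1+1)-ES Can Be Trapped by a Saddle Point That Gradient Descent Overcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (1+1) evolution strategy (ES) is known to pass every non-degenerate quadratic saddle point, because a drift carries it sideways. We ask whether this drift can turn around, so that the ES is caught by a saddle point which even plain gradient descent avoids. It can. In every dimension $d\ge6$ we give an explicit polynomial whose only critical points are two global minima and one saddle point. Gradient descent with a small step size finds a global minimum from every start outside of a hyperplane. The ES converges to the saddle point with positive probability from every state above the level of the saddle. For a moderate adaptation rate, and starting from a small random perturbation of the saddle point, this probability tends to one as $d$ grows. The trap is created by a single independent convex coordinate: without it, the ES escapes almost surely.

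## 1 Introduction

Random sampling is usually regarded as a remedy against saddle points. For the (1+1)-ES, Glasmachers [1] made this precise on non-degenerate quadratic saddles. The algorithm passes them almost surely, because it drifts sideways while approaching the critical level. This suggests a question that does not seem to have been raised.

*If gradient descent avoids an isolated saddle point of a polynomial from almost every start, must the (1+1)-ES avoid it too? Or can the sideways drift point towards the saddle?*

The general guarantees for the ES do not decide this. They exclude convergence to regular points [2], provide a critical limit point [3], or bound the time until the gradient is small [4]. The closest negative result is in [3], where the ES is started exactly at the saddle point of $x_1^3+x_2^2$ and may stay there forever. However, that saddle also attracts the gradient flow from a whole half-plane.

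For stochastic gradient descent, attraction to saddle points is known when the learning rate is constant and the noise vanishes on an invariant set [5, 6]. For non-smooth objectives, see also [7]. The ES is different: its mutations are isotropic, it never accepts a worse point, and its step size tends to zero.

In this paper we show that the sideways drift can point towards the saddle, and that it can hold the ES forever. The cause is a preference for the wide parts of a valley. Related effects are entropic barriers for diffusions [8], the breaking of conservation laws of the gradient flow by finite noisy steps [9], and the bias of two-point gradient estimators towards flat minima [10]. Our potentials include step size terms, as in the drift analyses [1, 11].

> **Algorithm 1: (1+1)-ES with 1/5-success rule**
>
> Input: $m_0$, $\sigma_0>0$, objective $f$, parameter $\alpha>1$. For $t=0,1,2,\dots$:
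>
> 1. Draw $z_t\sim\mathcal N(0,I)$.
> 2. If $f(m_t+\sigma_tz_t)\le f(m_t)$, set $m_{t+1}=m_t+\sigma_tz_t$ and $\sigma_{t+1}=\alpha\sigma_t$.
> 3. Otherwise set $m_{t+1}=m_t$ and $\sigma_{t+1}=\alpha^{-1/4}\sigma_t$.

For a state $(m,\sigma)$, let $S$ be the set of successful mutations $z$, and let $p=\Pr(S)$. Primes on state variables and potentials refer to the successor state.

## 2 Saddle Points

As in [1], a saddle point is a critical point that is not a local extremum. Let $d=n+2\ge3$. We write $m=(x,u,y)\in\mathbb R^n\times\mathbb R\times\mathbb R$, and correspondingly $z=(z_x,z_u,z_y)$. Define

$$Q(x,u)=\|x\|^4+u^2\|x\|^2,\qquad h(u)=u^8-u^6,\qquad g=Q+h,$$

$$f(x,u,y)=g(x,u)+y^6 .$$

The partial derivatives are

$$\nabla_xf=(4\|x\|^2+2u^2)\,x,\qquad \partial_uf=2\|x\|^2u+8u^7-6u^5,\qquad \partial_yf=6y^5.\tag{1}$$

The function $f$ is coercive and has exactly three critical points. Two are the global minima $(0,\pm\sqrt3/2,0)$, where $f<0$. The third is the origin, a saddle point with value zero.

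**Theorem 1.** *Let $d\ge6$ and $\alpha>1$. From every initial state with $f(m_0)>0$, the (1+1)-ES on $f$ converges to the saddle point with positive probability. If $0<y_0\le1$ and $\|x_0\|,|u_0|,\sigma_0\le y_0^{5/3}$, then this probability is at least $1-Cy_0^{1/40}$, where $C$ depends only on $d$ and $\alpha$.*

In high dimension, this is the typical outcome of a random start close to the saddle.

**Theorem 2.** *Let $1<\alpha\le1.1$. There is $A_0$ such that the following holds for every fixed $A\ge A_0$. If $\sigma_0=d^{-A}$ and $m_0\sim\mathcal N(0,\sigma_0^2I)$, then the probability that the (1+1)-ES on $f$ converges to the saddle point tends to one as $d\to\infty$.*

The saddle is harmless for gradient descent. It is also harmless for the ES once the convex coordinate $y$ is removed.

**Theorem 3.** *(a) Let $u_0\ne0$. The gradient flow of $f$ started at $m_0$ converges to a global minimum. So does gradient descent with any sufficiently small constant step size.*

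*(b) For every $\alpha>1$ and every initial state with $g(m_0)>0$, the (1+1)-ES on $g:\mathbb R^{d-1}\to\mathbb R$ almost surely reaches a negative value.*

The following heuristic explains the exponents in the proofs. The slope $6y^5$ lets the ES pay for small increases of $g$. This keeps $\|x\|$, $|u|$ and $\sigma$ at about $y^{5/3}$. The way to the minima is a channel around $x=0$, whose width $y^5/u^2$ shrinks as $|u|$ grows. The ES is driven back to the wide end of this channel. Returning from position $u$ costs a distance of about $u^4/y^5$ in the $y$-direction. That is small compared with $y$ as long as $|u|\ll y^{3/2}$.

## 3 Preliminaries

In Sections 3 and 4, the letters $c$ and $C$ denote positive numbers that may change from line to line. They lie in $[d^{-K},d^K]$ for some $K$ that depends only on $\alpha$. The polynomial dependence on $d$ matters only for Theorem 2. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

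Let $R=\sqrt{\|x\|^2+u^2}$, and measure the position along the channel by

$$q=u^2/R\qquad(q=0\text{ if }R=0).$$

The function $q$ is Lipschitz and positively homogeneous of degree one. Direct computation from (1) and $Q=\|x\|^2R^2$ gives

$$\nabla q\cdot\nabla Q=0,\qquad q\le|u|\le R\le q+\|x\|,\qquad \|\nabla_xf\|\ge2R^2\|x\|\ge2Q^{3/4}.\tag{2}$$

In particular, the gradient flow of $Q$ conserves $q$.

The step size rule gives, for $j\ne0$,

$$\mathbb E[\sigma'^j-\sigma^j]=\kappa_j(p-p_j)\,\sigma^j,\qquad \kappa_j=\alpha^j-\alpha^{-j/4},\qquad p_j=\Big(\sum_{i=0}^4\alpha^{ij/4}\Big)^{-1}.\tag{3}$$

Note that $0<p_j<1/5$ for $j>0$. We set $\beta=1-\alpha^{-1/4}$. The strong law of large numbers for martingales shows that, almost surely,

$$\text{if the success probabilities tend to }\tfrac12,\text{ then }\tfrac1t\log\sigma_t\to\tfrac38\log\alpha>0.\tag{4}$$

**Lemma 1.** *Let $P$ be a polynomial of degree at most $8$ in at most $d$ variables, with a coefficient of absolute value at least $M>0$. Then $\Pr(|P(z)|\le\epsilon M)\le C\epsilon^{1/8}$ for all $\epsilon>0$.*

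*Proof.* By Carbery and Wright [12, Theorem 8], the probability of $|P(z)|\le\epsilon\,\mathbb E[P(z)^2]^{1/2}$ is at most an absolute constant times $\epsilon^{1/8}$. Expand $P$ in the at most $(d+1)^8$ orthonormal Hermite polynomials of degree at most $8$. Their monomial coefficients are bounded by an absolute constant. Hence $M\le C\,\mathbb E[P(z)^2]^{1/2}$. ∎

The next lemma adapts Łojasiewicz's bound on the length of a descent path (see [13]).

**Lemma 2.** *Let $(F,k)$ be $(f,6)$ or $(g,4)$. Run the ES on $F$ with $F(m_0)>0$, and let $T$ be the first time with $F(m_T)\le0$. On the event $T=\infty$, almost surely $m_t\to0$ and $\sigma_t\to0$. If $F(m_0)\le1$, then*

$$\mathbb E\sum_{t<T}\sigma_t\le C\big(F(m_0)^{1/k}+\sigma_0\big).$$

*Proof.* On $\{0<F\le1\}$ we have $\|\nabla F\|\ge F^{1-1/k}$. Indeed, for $|u|>1$ it holds $|\partial_uF|\ge2$. For $|u|\le1$ it holds $g\le Q$ and $f\le Q+y^6$, and (1) and (2) give the claim.

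Assume $F(m_0)\le1$. By Lemma 1 there is $c$ such that, with probability at least $1-\beta/(4\alpha)$,

$$|F(m+\sigma z)-F(m)|\ge c\,\sigma F(m)^{1-1/k}.$$

If such a step succeeds and $F$ stays positive, then $F^{1/k}$ drops by at least $c\sigma/k$, by concavity.

Put $\epsilon=c/(k\alpha)$ and $B_t=(F(m_t)^{1/k}+\epsilon\sigma_t)1_{t<T}$. Before $T$, every step satisfying the displayed inequality lowers $B$ by at least $\beta\epsilon\sigma$, whether it succeeds or not. No step raises $B$ by more than $\alpha\epsilon\sigma$. The drift of $B\ge0$ is therefore at most $-\beta\epsilon\sigma/2$, and summation proves the bound.

If $F(m_0)>1$, then by compactness the gradient inequality holds on $\{0<F\le F(m_0)\}$ up to a positive factor. The expected sum is again finite.

Thus, on $T=\infty$, both $\sum\sigma_t$ and $\sum\sigma_t\|z_t\|$ are almost surely finite. So $\sigma_t\to0$, and $m_t$ converges. If the limit were a regular point, the success probabilities would tend to $1/2$, contradicting (4). The only critical point with $F\ge0$ is the origin. ∎

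The last two lemmas describe the effect of selection.

**Lemma 3.** *Let $X$ be a compactly supported $C^1$ vector field with $X(z)\cdot\nabla f(m+\sigma z)\ge0$ for all $z$. Then*

$$\mathbb E[1_S\,z\cdot X(z)]\le\mathbb E[1_S\operatorname{div}X(z)].$$

*Proof.* Let $\psi:\mathbb R\to[0,1]$ be smooth and non-increasing. With $f$ evaluated at $m+\sigma z$, Gaussian integration by parts gives

$$\mathbb E[\psi(f)\,z\cdot X]=\mathbb E[\psi(f)\operatorname{div}X]+\sigma\,\mathbb E[\psi'(f)\,X\cdot\nabla f].$$

The last term is non-positive. Let $\psi$ tend pointwise to the indicator of $(-\infty,f(m)]$. ∎

**Lemma 4.** *For $a\in\mathbb R^n$ and $b>0$, let $S_0=\{z: a\cdot z_x+bz_y+\|z_x\|^2\le0\}$. Then*

$$\mathbb E[1_{S_0}z_u^2]=\Pr(S_0),\qquad \mathbb E[1_{S_0}\|z_x\|^2]\le\big(n+\tfrac12\big)\Pr(S_0).$$

*Proof.* The first claim holds by independence. In the variables $(z_x,z_y)$, the set $S_0$ is convex and contains the origin. It therefore meets each ray from the origin in an initial segment. Conditioning on the direction gives

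$$\mathbb E[1_{S_0}(\|z_x\|^2+z_y^2)]\le(n+1)\Pr(S_0).$$

For fixed $z_x$, the set $S_0$ is a half-line $z_y\le s$, and

$$\mathbb E[z_y^2\mid z_y\le s]=1-s\varphi(s)/\Phi(s)\ge1-2\varphi(1)>\tfrac12 .$$

Subtracting proves the second claim. ∎

## 4 Drift towards the Saddle Point

In this section $n\ge4$. Fix

$$\eta=\tfrac1{400},\qquad N=1600,\qquad \nu=\tfrac{13}3,\qquad \gamma=\nu\big(\tfrac32+\eta\big).$$

For $y>0$ let $\Psi=Q+y^5\sigma$. We use two potentials:

$$V=\big(\Psi/y^{20/3-\eta}\big)^N,\qquad W=y^{-\gamma}\Big(q^\nu\big(1-\lambda_1\sigma/y\big)+\lambda_2\sigma^2q^{\nu-2}\Big).$$

The first controls $x$ and $\sigma$. The second controls the position along the channel. The weights $0<\lambda_1,\lambda_2\le C$ are chosen in the proof of Lemma 6.

We aim to keep the state forever in the set

$$G=\big\{0<y\le y_*,\ \ \Psi\le y^{20/3-\eta},\ \ q\le y^{3/2+\eta}\big\}.$$

In this section, $o(1)$ denotes a quantity bounded in norm by $Cy^{1/K}$, uniformly on $G$. We take $y_*$ to be a sufficiently large negative power of $d$, so that all such terms are as small as needed. By (2), states in $G$ satisfy

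$$\|x\|,\sigma\le y^{5/3-\eta},\qquad |u|\le2y^{3/2+\eta},\qquad f(m)=y^6(1+o(1)).\tag{5}$$

Call a step *short* if $\|z\|\le L:=d\log(1/\sigma)$, and *long* otherwise. With $r=y^{5/3-2\eta}$, we have

$$\sigma(L+1)=o(1)\,r,\qquad \mathbb E\big[(1+\|z\|)^2\,1_{\rm long}\big]\le C\sigma^{10}.\tag{6}$$

For a function $Y$ of the state, define the truncated drift $\Delta^Y=\mathbb E[(Y'-Y)1_{\rm short}]$.

**Lemma 5.** *On $G$ it holds $\Delta^V\le C\sigma$.*

**Lemma 6.** *For suitable $\lambda_1$ and $\lambda_2$, it holds $\Delta^W\le C\sigma y^{-39/40}$ on $G$.*

Both bounds are positive, but their sum over the entire run turns out to be small.

**Proof of Lemma 5.** Put $\hat\Psi=\Psi'\cdot(y/y')^{20/3-\eta}$, so that $V'=(\hat\Psi/y^{20/3-\eta})^N$. A failure gives $\hat\Psi=\Psi-\beta y^5\sigma$.

A short success changes $y^6+h(u)$ by at most $Cy^5\sigma\|z\|$, by (5) and (6). Hence $\Psi'\le Cy^6$. Moreover, the factor $(y/y')^{20/3-\eta}$ is at most $1+C\sigma\|z\|/y$. Therefore

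$$\hat\Psi\le\Psi-\big(f(m)-f(m')\big)+Cy^5\sigma(1+\|z\|).\tag{7}$$

Since $y^5\sigma\le\Psi$, every short step satisfies

$$\hat\Psi^N-\Psi^N\le C\,\Psi^{N-1}y^5\sigma\,(1+\|z\|)^N.\tag{8}$$

If $\Psi\le y^{20/3-\eta/2}$, then (8) gives $\Delta^V\le C\sigma y^{(N-1)\eta/2-5/3}\le C\sigma$.

Now let $\Psi>y^{20/3-\eta/2}$. If $Q\ge\Psi/2$, then $\|\nabla f\|\ge y^{5-3\eta/8}$ by (2). Otherwise $\sigma^3\ge y^{5-3\eta/2}/8$. The polynomial $z\mapsto f(m+\sigma z)-f(m)$ has linear part $\sigma\nabla f\cdot z$, and the fourth power of each component of $z_x$ has coefficient $\sigma^4$. In both cases some coefficient has absolute value at least $c\sigma y^{5-3\eta/8}$.

By Lemma 1, with probability $1-o(1)$ the step is short and satisfies

$$\|z\|\le y^{-\eta/8},\qquad |f(m+\sigma z)-f(m)|\ge\sigma y^{5-\eta/4}.$$

By (7), such a step gives $\hat\Psi\le\Psi-\beta y^5\sigma$, whether it succeeds or fails. Then $\hat\Psi^N-\Psi^N\le-\beta\Psi^{N-1}y^5\sigma$. By (8) and the Cauchy–Schwarz inequality, the remaining short steps contribute at most $o(1)\Psi^{N-1}y^5\sigma$. Hence $\Delta^V\le0$. ∎

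**Proof of Lemma 6.** First let $|u|\le r$. Before and after a short step, $q\le3r$. Since $q$ is Lipschitz and $r\le y$, the term $y^{-\gamma}q^\nu$ changes by at most $Cy^{-\gamma}r^{\nu-1}\sigma\|z\|$. The two terms of $W$ that contain $\sigma$ are themselves bounded by $Cy^{-\gamma}r^{\nu-1}\sigma$, before and after the step. Thus

$$\Delta^W\le C\sigma y^{-\gamma}r^{\nu-1}=C\sigma y^{-17/18-11\eta}\le C\sigma y^{-39/40}.$$

Now let $|u|>r$. We show $\Delta^W\le0$ in three steps.

*Step 1: cancellation of the first order.* Let $U=q^\nu=|u|^\nu(1+\|x\|^2/u^2)^{-\nu/2}$. Consider the ball of radius $\sigma(L+1)$ around $m$. By (5) and (6), the $(x,u)$-part of each of its points equals $u\,((0,1)+o(1))$. Also $y^4=o(1)u^2$. By homogeneity of $U$ and $Q$, throughout this ball we have $\|\nabla U\|\le C|u|^{\nu-1}$ and

$$\nabla^2U=\nu|u|^{\nu-2}(H+o(1)),\qquad \nabla^2f=2u^2\big(\operatorname{diag}(I_n,0,0)+o(1)\big),\tag{9}$$

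where $H=\operatorname{diag}(-I_n,\nu-1,0)$.

Choose a smooth cutoff $0\le\chi\le1$ with $\|\nabla\chi\|\le2$, equal to one for $\|z\|\le L$ and to zero for $\|z\|\ge L+1$. With $e_y$ the unit vector in the $y$-direction, set

$$X(z)=\chi(z)\Big(\nabla U(m+\sigma z)+\frac{|u|^\nu}{y}\,e_y\Big).$$

By (2), $\nabla U\cdot\nabla Q=0$. Only $h$ and $y^6$ contribute to $X\cdot\nabla f$, and (5) gives

$$X\cdot\nabla f\ge\chi\,|u|^\nu(y^4-Cu^4)\ge0 .$$

So Lemma 3 applies. Taylor expansion *around the offspring* gives

$$U(m+\sigma z)-U(m)=\sigma z\cdot\nabla U(m+\sigma z)-\tfrac12\sigma^2z^T\nabla^2U(\xi)\,z$$

for an intermediate point $\xi$. We bound the first term by Lemma 3, noting that $\operatorname{div}X=\sigma\operatorname{tr}\nabla^2U(m+\sigma z)$ on short steps. Long steps are negligible by (6). With (9), we obtain

$$\Delta^U\le\nu\sigma^2|u|^{\nu-2}\Big(\mathbb E\big[1_S\big(\operatorname{tr}H-\tfrac12z^THz\big)\big]+o(1)\Big)+C\sigma\frac{|u|^\nu}{y}.\tag{10}$$

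The last term comes from the $e_y$-part of $X$.

*Step 2: the sign of the second order.* Let $a=\nabla_xf(m)/(\sigma u^2)$ and $b=6y^5/(\sigma u^2)$, and define $S_0$ as in Lemma 4. We have

$$|\partial_uf|\le2\|x\|^2|u|+6|u|^5=o(1)\big(\|\nabla_xf\|+y^5\big).$$

Together with (9), this shows for short steps that

$$\frac{f(m+\sigma z)-f(m)}{\sigma^2u^2}=a\cdot z_x+bz_y+\|z_x\|^2+o(1)(1+\|a\|+b)(1+\|z\|^2).$$

The polynomial defining $S_0$ has a coefficient of absolute value at least $c(1+\|a\|+b)$. Lemma 1 and Markov's inequality for $\|z\|^2$ therefore give $\Pr(S\triangle S_0)=o(1)$.

By Cauchy–Schwarz, we may replace $S$ by $S_0$ in (10). Lemma 4 yields

$$\mathbb E\Big[1_{S_0}\Big(\nu-1-n-\tfrac{\nu-1}2z_u^2+\tfrac12\|z_x\|^2\Big)\Big]\le\tfrac12\big(\nu-n-\tfrac12\big)\Pr(S_0)\le-\tfrac1{12}\Pr(S_0).$$

This negative sign is the reversed sideways drift. It is the only place where we use $n\ge4$.

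Put $\omega=y^{-\gamma}|u|^{\nu-2}$ and $s=u^2/y$. A short step changes $y^{-\gamma}$ by a relative amount of at most $C\sigma\|z\|/y$. Since $\nu/12>1/3$, we get

$$\Delta^{y^{-\gamma}U}\le\omega\Big(\sigma^2\big(-\tfrac p3+o(1)\big)+C_0\,\sigma s\Big),$$

where $C_0\le C$ does not depend on $\lambda_1$ and $\lambda_2$.

*Step 3: badly adapted step sizes.* Before and after a short step, $y^{-\gamma}q^{\nu-2}$ equals $\omega(1+o(1))$ and $y^{-\gamma-1}q^\nu$ equals $\omega s(1+o(1))$. Choose

$$\lambda_2=\frac1{3\kappa_2},\qquad \lambda_1=\frac{4(C_0+1)}{\kappa_1}.$$

Then (3) gives

$$\Delta^W\le\omega\sigma\Big[-\tfrac{p_2}4\,\sigma+s\big(C_0-4(C_0+1)(p-p_1)+o(1)\big)\Big].$$

The coefficient of $s$ is at most $2(C_0+1)$. Hence $\Delta^W\le0$ if $\sigma\ge8(C_0+1)s/p_2$.

For smaller $\sigma$, (5) gives $b\ge cy^6/u^4\ge cy^{-4\eta}$. The linear part of the polynomial defining $S_0$ is a centered Gaussian with standard deviation at least $b$. So $p=\Pr(S_0)+o(1)=\frac12+o(1)$. Then $p-p_1\ge\frac14$, and the coefficient of $s$ is negative. ∎

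**Proof of Theorem 1.** We prove a slightly stronger form of the quantitative claim:

$$0<y_0\le1,\quad \|x_0\|,|u_0|,\sigma_0\le y_0^{5/3-\eta/5}\quad\Longrightarrow\quad\Pr(m_t\to0)\ge1-Cy_0^{1/40}.\tag{11}$$

By enlarging $C$, we may assume $y_0\le y_*/2$. The initial state then lies in $G$, with $V_0\le Cy_0^{4/5}$ and $W_0\le Cy_0^{1/2}$.

Let $\tau$ be the first time at which the state is outside of $G$ or the preceding step was long. We first bound

$$\Sigma=\mathbb E\sum_{t<\tau}\sigma_ty_t^{-39/40}.$$

Let $\ell_j=2^{-j}f(m_0)^{1/6}$, and let $T_j$ be the first time with $f(m_t)\le\ell_j^6$. If $T_j<\tau$, then $\sigma_{T_j}\le2\ell_j$ by (5). Since $f>0$ before $\tau$, Lemma 2 applied at time $T_j$ gives $\mathbb E\sum_{T_j\le t<\tau}\sigma_t\le C\ell_j$. For $t<\min\{T_{j+1},\tau\}$ we have $y_t\ge\ell_j/4$. Therefore

$$\Sigma\le C\sum_{j\ge0}\ell_j^{1/40}\le Cy_0^{1/40}.$$

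By (6), the probability that $\tau$ is caused by a long step is at most $C\Sigma$.

Before $\tau$, elitism and (5) give $y_t^6\le4y_0^6$. A short step thus leads to a state with $0<y'\le y_*$ and $\lambda_1\sigma'/y'\le1/2$. At this state $V'$ and $W'$ are non-negative. If it lies outside of $G$, then $V'+W'\ge1/2$.

Consider the process $V+W$, stopped at $\tau$, with the increment of a final long step omitted. It is non-negative. By Lemmas 5 and 6, its expectation never exceeds $V_0+W_0+C\Sigma$. Markov's inequality now gives

$$\Pr(\tau<\infty)\le2(V_0+W_0)+C\Sigma\le Cy_0^{1/40}.$$

On $\tau=\infty$ all function values are positive, so $m_t\to0$ by Lemma 2. This proves (11).

Finally, let the initial state be arbitrary with $f(m_0)>0$. Choose $\delta>0$ so small that $C(2\delta)^{1/40}\le1/2$ and that $f<f(m_0)$ on the open set

$$\{\delta<y<2\delta,\ \ \|x\|<\delta^{5/3},\ \ |u|<\delta^{5/3}\}.$$

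Since $f$ is coercive, every step fails with positive probability. So with positive probability the ES fails until $\alpha\sigma\le\delta^{5/3}$ and then samples a point of this set. From there, (11) applies. ∎

## 5 Drift from a Random Start

A random start has $|u_0|\approx|y_0|$, which is far outside of $G$. We show that in high dimension the term $Q$ leads the ES into $G$. The relevant normalized state is

$$w=u/\|x\|,\qquad \theta=n\sigma/(2\|x\|).$$

The ratio $|w|$ is the counterpart of the potential that is shown to grow in [1]. Here it stays small.

In this section, asymptotic notation refers to $d\to\infty$ with $\alpha$ and $A$ fixed, and $\tilde O$ hides powers of $\log d$. The letter $C$ keeps its meaning, so its bound $d^K$ does not depend on $A$.

**Lemma 7.** *Let $1<\alpha\le1.1$ and $A>0$. Run the ES on $Q$, regarded as a function on $\mathbb R^d$, from the start in Theorem 2. Let $\rho=\sigma_0^{5/3-\eta/10}$, and let $\tau$ be the first time with $\|x\|\le\rho$ or $w^2>d^{-1/5}$. With probability $1-o(1)$,*

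$$\tau\le d^2,\qquad \|x_\tau\|,|u_\tau|,\sigma_\tau\le\rho,\qquad |y_\tau|\ge\sigma_0/d,\qquad \max_{t\le\tau}\|m_t\|\le d^3\sigma_0 .$$

*Proof.* Let $\zeta=z_x\cdot x/\|x\|$. Except with probability $d^{-\omega(1)}$, a mutation satisfies

$$|\zeta|,|z_u|,|z_y|\le\log d,\qquad \big|\|z_x\|^2/n-1\big|\le d^{-1/3}.$$

We draw every mutation conditioned on these inequalities. This changes the law of the first $d^2$ steps, and each one-step expectation below, by a negligible amount.

*The initial phase.* A mutation changes $\|x\|^2$ by $\|x\|^2D_x$ and $u^2$ by $\|x\|^2D_u$, where

$$D_x=\frac{4\theta}n\Big(\zeta+\frac{\theta\|z_x\|^2}n\Big),\qquad D_u=\frac{4\theta}n\Big(wz_u+\frac{\theta z_u^2}n\Big).$$

It follows that

$$Q(m+\sigma z)-Q(m)=\|x\|^4\big((2+w^2+D_x)D_x+(1+D_x)D_u\big).\tag{12}$$

Note that $0\le1+D_x<2+w^2+D_x$. So as long as $|w|\le1$, success requires $\theta\le3\log d$.

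With probability $1-o(1)$, the start satisfies $\sqrt n/2\le\|x_0\|/\sigma_0\le2\sqrt n$ and $w_0^2\le d^{-1/2}$. Fix such $x_0$ and $u_0$. The first $O(\log d)$ steps fail, until $1\le\theta\le3\log d$. From then until time $\tau$ we have $\theta\le4\log d$ and $D_x,D_u=\tilde O(1/d)$. The drift estimates below refer to this period.

*The drift of $w^2$.* Write $\varepsilon$ for any term of order $\tilde O(d^{-3/10})$. Since $|w|^3\le d^{-3/10}$, (12) shows that the success condition has the form

$$\zeta+\tfrac w2z_u+\theta+\varepsilon\le0.$$

A success gives

$$w'^2-w^2=\frac{D_u-w^2D_x}{1+D_x}=\frac{4\theta}n\big(wz_u-w^2(\zeta+\theta)+\varepsilon\big).$$

The set $S$ differs from the half-space $\zeta+\frac w2z_u\le-\theta$ by an event of probability $\varepsilon$. For a unit vector $e$, it holds $\mathbb E[z\,1_{e\cdot z\le-t}]=-\varphi(t)e$. Using $w^4=\varepsilon$, we obtain $p=\Phi(-\theta)+O(w^2)+\varepsilon$ and

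$$\mathbb E[w'^2-w^2]=\frac{4\theta}n\Big(w^2\big(\tfrac12\varphi(\theta)-\theta\,\Phi(-\theta)\big)+\varepsilon\Big).$$

By (3), for $j\in\{-1,1,2\}$,

$$\mathbb E[\theta'^j-\theta^j]=\theta^j\big(\kappa_j(p-p_j)+\tilde O(1/d)\big).\tag{13}$$

Define the potential

$$Z=w^2\Big(1+\frac4n\Big(\frac{\theta^2}{\kappa_2}-\frac\theta{\kappa_1}\Big)\Big).$$

For large $d$ it lies between $w^2/2$ and $2w^2$. Its drift is $\frac{4\theta}n\big(-w^2\Gamma(\theta)+\varepsilon\big)$, where

$$\Gamma(\theta)=\Phi(-\theta)-\tfrac12\varphi(\theta)+p_2\theta-p_1 .$$

We claim that $\Gamma>0$ on $[0,\infty)$. For $\alpha\le1.1$ we have $p_1\le0.2$ and $p_2\ge0.18$, so it suffices to treat these two values. Then $\Gamma'(\theta)=0.18-(1-\theta/2)\varphi(\theta)$ is increasing on $[0,2]$ and positive beyond. Moreover $\Gamma(0.8)>0.01$ and $0<\Gamma'(0.8)<0.01$. The tangent at $0.8$ proves the claim. Hence the drift of $Z$ is at most $\tilde O(d^{-13/10})$.

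*The duration.* Use (13) with $p=\Phi(-\theta)+o(1)$. We have $\kappa_1>0$, $p_1>0$, $\kappa_{-1}<0$ and $p_{-1}<1/2$. Hence there is a compact interval $J\subset(0,\infty)$, independent of $d$, such that the drift of $\theta+1/\theta$ is at most $-1$ outside of $J$ and $O(1)$ on $J$.

The quantity $\log Q$ never increases. For $\theta\in J$, the event $\{\zeta\le-\theta-2,\ |z_u|\le1\}$ has probability $\Omega(1)$, and by (12) it lowers $\log Q$ by $\Omega(1/n)$. So for a large constant $M$, the drift of $\theta+1/\theta+Mn\log Q$ is at most $-1$. Up to time $\tau$, the value of $\log Q$ drops by $O(\log d)$. Additive drift gives $\mathbb E[\tau]=O(d\log d)$.

*Conclusion.* We obtain $\tau\le d^2$ with probability $1-o(1)$, and

$$\Pr\big(w_\tau^2>d^{-1/5}\big)\le2d^{1/5}\Big(2d^{-1/2}+\mathbb E[\tau]\,\tilde O(d^{-13/10})\Big)=\tilde O(d^{-1/10}).$$

If $w_\tau^2\le d^{-1/5}$, then $|u_\tau|,\sigma_\tau\le\|x_\tau\|\le\rho$.

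Since $Q$ ignores $y$, the displacement $y_\tau-y_0$ is independent of $y_0\sim\mathcal N(0,\sigma_0^2)$. Hence $\Pr(|y_\tau|<\sigma_0/d)\le1/d$.

Finally, elitism gives $|u_t|\le\|x_t\|\le2\|x_0\|$ for $t\le\tau$, and thus $\sigma_t\le\sigma_0$ for large $d$. Each step moves $y$ by at most $\sigma_0\log d$, and $|y_0|\le d\sigma_0$ with probability $1-o(1)$. This gives the bound on $\|m_t\|$. ∎

**Proof of Theorem 2.** Run the ES on $f$ and on $Q$ with the same start and the same mutations. Consider a time $t<\tau$ at which the two states agree and $\|m_t\|\le d^3\sigma_0$.

If $|z_u|,|z_y|\le\log d$, then the mutation changes $f-Q=y^6+h(u)$ by at most $C\sigma_0^5\sigma$. The runs then make the same decision unless

$$|Q(m+\sigma z)-Q(m)|\le C\sigma_0^5\sigma .$$

The linear part of the polynomial on the left has norm at least $\sigma\rho^3=\sigma\sigma_0^{5-3\eta/10}$. By Lemma 1, the runs separate in this step with probability at most $C\sigma_0^{3\eta/80}+d^{-\omega(1)}$. For large $A$, the sum of these bounds over $d^2$ steps tends to zero.

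So with probability $1-o(1)$, the run on $f$ reaches a state with

$$\|x\|,|u|,\sigma\le\rho,\qquad \sigma_0/d\le|y|\le d^3\sigma_0 .$$

For $A\ge20/\eta$ we have $\rho\le|y|^{5/3-\eta/5}$. Since $f$ is even in $y$, (11) applies. The probability of not converging to the saddle point from this state is at most $C(d^3\sigma_0)^{1/40}$. As $C\le d^K$, this tends to zero for large $A$. ∎

## 6 Overcoming the Saddle Point

**Proof of Theorem 3(a).** The function $f$ is coercive and has finitely many critical points. Hence the gradient flow converges to one of them. By the descent lemma, so does gradient descent with a small step size $\delta$. It remains to exclude the origin.

Along the flow, $u$ solves a linear differential equation and never vanishes. Near the origin, (2) gives $\dot q=-\partial_uq\cdot h'(u)\ge0$. Since $0<q\le|u|$, the flow cannot converge to the origin.

Gradient descent multiplies $x$ by $1-\delta(4\|x\|^2+2u^2)$ and $u$ by $1-\delta(2\|x\|^2-6u^4+8u^6)$. For small $\delta$, both factors are positive on the initial sublevel set. Suppose that the iterates tend to the origin. Then eventually

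$$|u_{t+1}|\ge\big(1-2\delta\|x_t\|^2+5\delta u_t^4\big)|u_t|,\qquad \frac{\|x_{t+1}\|}{u_{t+1}^2}\le(1-2\delta u_t^2)\frac{\|x_t\|}{u_t^2}.$$

The second inequality gives $\|x_t\|=O(u_t^2)$. By the first, $u_t\to0$ forces $\sum\|x_t\|^2=\infty$, and hence $\sum u_t^2=\infty$. The second now gives $\|x_t\|/u_t^2\to0$. But then the first shows that $|u_t|$ eventually increases, a contradiction. ∎

**Proof of Theorem 3(b).** Here constants may depend on $d$ arbitrarily. Let $E$ be the event that $g(m_t)>0$ for all $t$, and let $\pi(m,\sigma)$ be its probability from a given state. The zero set of $g$ is a null set, so it suffices to show $\Pr(E)=0$.

On $E$, almost surely $m_t\to0$ and $\sigma_t\to0$ by Lemma 2, and $\pi(m_t,\sigma_t)\to1$ by Lévy's zero–one law. We bound $\pi$ on two kinds of states with $g(m)>0$ and with small $\|m\|$ and $\sigma$.

*(i) There is $c_1>0$ such that $\pi\le1/2$ whenever $g(m)^{1/4},\sigma\le c_1\|m\|$.*

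On $E$, the path has length at least $\|m\|$. By Lemma 2, the expected length of the path while $g>0$ is at most $2Cc_1\|m\|$. Markov's inequality proves (i).

*(ii) For each $0<c_2\le c_1/(2\alpha)$, the function $\pi$ is bounded away from one on the states with $\sigma\ge c_2\|m\|$.*

Constants may now depend on $c_2$. Success requires $\|x+\sigma z_x\|^4\le\|m\|^4+(u+\sigma z_u)^6$. This gives both

$$p\le1-c\qquad\text{and}\qquad p\le C\big(\|m\|/\sigma+\sqrt\sigma\big).$$

Along consecutive failures with $\sigma\ge c_2\|m\|$, the second bound sums to at most $C$. So with probability at least $c$, the ES fails until $\alpha^{-1/4}c_2\|m\|\le\sigma<c_2\|m\|$.

If $g(m)^{1/4}\le c_1\|m\|$, then (i) applies. Otherwise, consider a ball of radius $c_3\|m\|$ around $(0,\|m\|)$. Choose $c_3\le1/2$ so small that $g\le(c_1\|m\|/2)^4$ on this ball. The next offspring lands in the ball with probability at least $c$, and it is then accepted. The new state has $g\le0$ or is covered by (i). This proves (ii).

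By (ii), almost surely on $E$ we have $\sigma_t/\|m_t\|\to0$. By (i), eventually $g(m_t)^{1/4}>c_1\|m_t\|$. Then $\|\nabla g(m_t)\|\ge c\|m_t\|^3$ by (2), while the Hessian is $O(\|m_t\|^2)$ within distance $\|m_t\|$ of $m_t$. The success probabilities therefore tend to $1/2$. By (4), this contradicts $\sigma_t\to0$. ∎

## 7 Discussion and Conclusion

At an isolated saddle point of a polynomial, the (1+1)-ES can be strictly less reliable than gradient descent. The decisive term is the Laplacian in (10). It has no counterpart in the gradient flow, and each of the $n$ directions in which the channel narrows makes it more negative.

Theorems 1 and 3(b) also show that overcoming a saddle is not preserved under adding an independent convex problem. The gradient flow treats $g$ and $y^6$ separately. The ES couples them through a common step size and a common selection decision. Slow progress in $y$ then sustains the fluctuations that keep it out of the channel.

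The Hessian of our saddle vanishes, so there is no conflict with the theorem of [1]. We do not claim that six is the smallest possible dimension. The exponent $A_0$ produced by the proof is very large, so Theorem 2 is a purely asymptotic statement. Finally, the analysis relies on isotropic mutations, and it leaves open whether covariance matrix adaptation removes the trap.
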